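# Data Exchanges and Splitter Copies in Comparison-Based Parallel Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

With $l$ stages, Histogram sort with sampling (HSS) moves every key $l$ times and sends each of the $p$ processors about $p^{1/l}$ splitters per stage. We determine how far these two costs can be lowered by comparison-based algorithms that start with $n$ keys per processor, for fixed $l$ and $n^{l-1}\log^2 n\le p\le n^l$.

The first cost cannot be lowered asymptotically. For $p=n^\alpha$ with fixed non-integer $\alpha>0$, the optimal communication cost in the bulk synchronous parallel (BSP) model is $(\lceil\alpha\rceil+o(1))n$, and multi-stage HSS attains it.

The second cost can be lowered when $l\ge2$. If each processor receives $O(n)$ keys in total, the least number of transmissions beyond $l$ per key, averaged over processors, lies between $\Omega(p/n^{l-1})$ and $O(p\log^l n/n^{l-1})$. This result counts keys only, and treats ranks and routing instructions as free.

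## 1 Introduction

A distributed sorting algorithm communicates in order to learn where keys belong and to bring them there. When the number $n$ of keys per processor is much larger than the number $p$ of processors, learning is cheap. Every processor receives $p-1$ splitters, and every key is sent once. When $p$ exceeds $n$, the splitters outnumber the local data, so practical algorithms partition in several stages.

Harsh, Kale and Solomonik [10] analyze HSS with $l$ stages and fan-out $r=p^{1/l}$. For imbalance $\epsilon$, they bound its communication cost by
$$O\Big(l\cdot n+l\cdot r\log\frac{\log r}{\epsilon}\Big).$$
They point out that $l$ trades the cost of data exchange against the cost of partitioning. Yang, Harsh and Solomonik [14] later reduced the sample size of one partitioning step to linear, for constant $\epsilon$. Better sampling cannot remove the term $r$, because every processor still receives the splitters of its stage.

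This leaves open whether either term is forced by the problem itself. Suppose that $p=n^{1.1}$. Counting comparison outcomes shows that a key must be sent about $1.1$ times on average, whereas HSS sends it twice. An algorithm without stages could move keys at different times and use the early ones to guide the rest. It might then approach the counting bound, or manage with fewer splitter copies.

We show that only the second saving is possible. Our results concern comparison-based algorithms, fixed $l$, and $k=p/n^{l-1}$ between $\log^2 n$ and $n$. If each processor receives $O(n)$ keys, then keys must be sent $l-O(k^{-1/8})$ times on average. Multi-stage HSS therefore has optimal BSP communication cost, including the leading constant, whenever $\log p/\log n$ tends to a non-integer.

Under the same restriction, we prove that $\Omega(k)$ transmissions per processor are needed beyond the first $l$ of each key. We also give an algorithm that uses $O(k\log^l n)$ of them and splits the keys exactly. Since $k=r(r/n)^{l-1}$, the saving can be polynomial. For $p=n^{3/2}$ and $l=2$, the exponent falls from $3/4$ to $1/2$, and it can fall no further. The algorithm reports a rank estimate for every key, so it saves key transmissions but not necessarily machine words.

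The obstacle in both lower bounds is that a key can be located without moving, through keys that visit its processor. A potential function shows that these visits cannot pay for themselves. The second bound then studies the boundaries between output buckets. Without extra transmissions, the algorithm cannot tell on which side of a boundary a nearby key lies, and it sends many such keys to the wrong processor.

## 2 Problem Statement

There are $N=np$ distinct keys, and each processor starts with $n$ of them. Keys are indivisible, and can only be copied and compared. A *move* sends a copy of one key to one processor. A processor keeps all keys it has held and may compare any two of them. We may therefore assume that no key is sent to a processor that already holds it.

All comparison outcomes are known to all processors at no cost. Algorithms may be randomized and may use any number of rounds. The *load* is the largest number of keys that a processor holds at the end, including its initial keys and all copies.

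A run *succeeds* if it divides the keys into $p$ buckets that are consecutive in sorted order, and assigns each bucket to a different processor that holds all of it. That processor is the *destination* of the bucket's keys. The splitting is $\epsilon$-*balanced* if no bucket exceeds $(1+\epsilon)n$ keys, and *exact* if each has $n$. Our lower bounds need no balance beyond what the load implies.

Let $K_x$ be the number of moves of key $x$, and write $t_+=\max(t,0)$. The *volume* and the *overhead* of a run are
$$M=\sum_x K_x,\qquad X=\sum_x (K_x-l)_+ .$$
For an algorithm with $l$ data exchanges, $X$ is at most the number of copies of samples and splitters that it sends.

| Symbol | Meaning |
|---|---|
| $l$ | a fixed positive integer, the number of data exchanges |
| $k$ | $p/n^{l-1}$, so that $N=kn^l$; always $1\le k\le n$ |
| $m=\Lambda n$ | bound on the load, with $\Lambda\ge1$ fixed |
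| $M$, $X$ | volume and overhead |

*Table 1: Notation. Logarithms are binary, $n\to\infty$, and hidden constants may depend on $l$ and $\Lambda$.*

## 3 Related Work

### 3.1 Sampling and histogramming

Sample sort [8] takes its splitters from a random sample. AMS-sort [2] also computes the global ranks of the sample, and HykSort [12] and HSS [10] repeat this process. These three algorithms have multi-stage versions.

For constant $\epsilon$, Yang et al. [14] show that $\Theta(\log^*p)$ rounds are necessary and sufficient when $O(p)$ distinct keys are communicated per round. Their lower bound concerns one partitioning step. It does not cover algorithms that learn from the data exchanges.

### 3.2 Communication lower bounds

Bounds of the form $\Omega(n\log N/\log n)$ were proved by Aggarwal, Chandra and Snir [1] in a shared-memory model, and by Goodrich [9] for BSP supersteps of size $\Theta(n)$. Scquizzato and Silvestri [11] obtain this order for arbitrary initial distributions, with restrictions on work imbalance and replication. Bilardi, Scquizzato and Silvestri [3] obtain it for sorting networks. These results cover a wider range of $p$ than ours, but do not determine the leading constant.

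Dong, Wang and Yi [7] determine the leading constant for sorting with an input-independent communication pattern, when $p=o(N^{1/3})$. There the second move is forced by obliviousness, and unrestricted sorting needs only one.

### 3.3 Earlier tools

Placing keys at nodes of a binary tree, and pushing them down as they are compared, goes back to Borodin, Guibas, Lynch and Yao [4]; see also [5]. Locating a sparse subsequence of a sorted list before its other keys is familiar from Cole's merge sort [6]. Our final selection step is the multisequence selection used in [2].

We also use Goodrich's theorem [9]: $N'$ keys, with $\Theta(h)$ on each processor, can be sorted by comparisons in $O(\log N'/\log(h+1))$ supersteps, in each of which a processor sends and receives $O(h)$ items. In our range, any $N'$ of the keys can thus be sorted with $O(N')$ moves and $O(n)$ additional load, after gathering them evenly on $\lceil N'/n\rceil$ processors.

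## 4 Lower Bounds

Fix an algorithm whose load never exceeds $m$. Let the keys be independent and uniform in $[0,1)$, so that their order is uniformly random. We treat the initial placements and the moves one at a time, and call each of them an *arrival*. Key $x$ has $K_x+1$ arrivals, and there are at most $pm=\Lambda N$ arrivals in all.

### 4.1 Reading keys bit by bit

The analysis reads the binary digits of the keys as they are needed. The *depth* $d_x$ of a key is the number of its bits read so far. Its *cell* is the dyadic interval of length $2^{-d_x}$ that these bits determine. We keep the cells of the keys on each processor pairwise disjoint. The bits read then determine every comparison available to the algorithm.

When a key $y$ of depth $a$ arrives at processor $j$, we restore disjointness in two steps.

1. **Descent.** While the cell of $y$ strictly contains the cell of a key at $j$, read the next bit of $y$. Let $e$ be the resulting depth.
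2. **Separation.** If the cell of $y$ is now contained in the cell of a key $x$ at $j$, call $x$ the *partner*. Read the next bit of the shallower of the two keys (of $x$ in a tie) until their cells are disjoint.

There is at most one partner, so an arrival changes at most two depths. Call the arrival *buried* if the cell of $y$ lies strictly inside a cell at $j$ before the descent. The *history* consists of the algorithm's random choices and the bits read so far.

**Lemma 4.1.** *Given the history, the keys are independent and uniform in their cells. Moreover:*

(a) *$P[e-a\ge t]\le 2m2^{-t}$ for every real $t$.*

(b) *A partner of depth $d$ ends at depth $d+G$, and $y$ ends at depth $\max(e,d+G)$. Given the descent, $P[G=g]=2^{-g}$ for $g\ge1$.*

(c) *In a buried arrival, $e=a$. In any other arrival, a partner has depth $e$.*

*Proof.* The history determines which bit is read next, so all unread bits remain independent and unbiased.

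For (a), it suffices to consider integers $t\ge1$. The descent reads bit $a+t$ only if the interval of depth $a+t-1$ around $y$ contains a cell at $j$. At most $m$ of the $2^{t-1}$ equally likely intervals do so.

In (b), $d+G$ is the first position where $x$ and $y$ differ. The bits of $x$ after position $d$ are unbiased and independent of $y$.

For (c), a buried arrival has no descent, since the cells at $j$ are disjoint. In any other arrival with $e=a$, a partner has the same cell as $y$. If $e>a$, the interval of depth $e-1$ around $y$ strictly contains a cell at $j$. It therefore lies in no cell at $j$, and a partner must have depth $e$. ∎

For concentration bounds, we let the analysis *open* a key, meaning that it looks at the whole value. Opening changes neither the cells nor the history.

**Lemma 4.2.** *Suppose that keys are opened one at a time, each at most once, by a rule that depends only on the history. For the $t$-th opened key, let $R_t\subseteq[0,1)$ be determined by the history at that moment and the keys opened earlier. Let $\xi_t$ indicate that the key lies in $R_t$, and let $\pi_t$ be the fraction of its cell covered by $R_t$. Then, with probability at least $1-2\exp(-s)$,*
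$$\tfrac12\sum_t\pi_t-s\ \le\ \sum_t\xi_t\ \le\ 2\sum_t\pi_t+s .$$

*Proof.* By Lemma 4.1, $\pi_t$ is the probability that $\xi_t=1$, given the history and the keys opened earlier. Hence $\exp\sum_t(\xi_t-2\pi_t)$ and $\exp\sum_t(\pi_t/2-\xi_t)$ are supermartingales. Apply Markov's inequality to each. ∎

### 4.2 Cost of data exchange

A typical key must reach depth about $\log N=l\log n+\log k$, and one descent gains about $\log m$ at most. We place $L=l+1$ smoothed thresholds along this distance, slightly more than $\log m$ apart. The potential of a key compares its number of arrivals with the number of thresholds it has passed.

Let $q=2^{1/4}$, $\beta=50m^{1/4}$ and $f(v)=1/(1+v)$. For $1\le i\le L$, put
$$\psi_i(d)=f\Big(\frac{q^d}{k^{1/8}\beta^{i-1}}\Big),$$
and put $\psi_0=0$ and $\psi_{L+1}=1$. Let $w_i(A)=1$ for $i\le A$, and $w_i(A)=2$ for $i>A$. A key with $A$ arrivals and depth $d$ has potential
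$$\Phi(A,d)=\sum_{i=1}^L w_i(A)\psi_i(d)+(A-L)_+-2(L-A)_+ .$$

**Lemma 4.3.** *The sum of the potentials of all keys is a submartingale.*

*Proof.* Suppose that $y$ has had $A$ arrivals, and that the next one takes it from depth $a$ to depth $a'$. Put $Y_i=\psi_i(a')-\psi_{i-1}(a)$. Shifting the summation index gives, both for $A<L$ and for $A\ge L$,
$$\Phi(A+1,a')-\Phi(A,a)=\sum_{i=1}^{L+1}w_i(A+1)\,Y_i .$$
Let $Z_i\ge0$ be the decrease of $\psi_i$ for the partner, or zero if there is none. The partner loses potential at most $2\sum_i Z_i$. Since all weights are at least 1, it suffices to show that
$$E[Y_i]\ge0\ \text{ for all } i,\qquad E\Big[\sum_{i=1}^{L+1}Y_i-2\sum_{i=1}^L Z_i\Big]\ge0. \tag{1}$$
Clearly $Y_{L+1}\ge0$. We will use that $f$ is convex and decreasing, together with
$$E[q^G]=\frac q{2-q}<1.47,\qquad E[q^{e-a}]\le\int_0^\infty\min(1,2mv^{-4})\,dv<2m^{1/4}.$$

*The arrival is not buried.* Fix $i\le L$, condition on the descent, and put $v=q^e/(k^{1/8}\beta^{i-1})$. If there is a partner, then
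$$\psi_i(a')-2Z_i=3\psi_i(e+G)-2\psi_i(e).$$
By Jensen's inequality, its expectation is at least
$$3f(1.47v)-2f(v)=\frac{1+0.06v}{1+2.47v+1.47v^2}\ge f(25v).$$
Without a partner, $\psi_i(a')-2Z_i=f(v)\ge f(25v)$. Averaging over the descent and applying Jensen's inequality again,
$$E[\psi_i(a')-2Z_i]\ge f\Big(\frac{50m^{1/4}q^a}{k^{1/8}\beta^{i-1}}\Big)\ge\psi_{i-1}(a).$$
Thus $E[Y_i]\ge2E[Z_i]\ge0$, which gives (1).

*The arrival is buried.* Both depths grow by at most $G$. Jensen's inequality and $1.47\le\beta$ give $E[Y_i]\ge0$.

Let $\Psi=\sum_{i=1}^L\psi_i$. Its derivative has absolute value $(\ln q)\sum_i v_i/(1+v_i)^2$, where consecutive arguments $v_i$ differ by the factor $\beta\ge50$. At most one $v_i$ lies in $[1/7,7]$, and it contributes at most $1/4$ to the sum. The others contribute at most $\frac27\cdot\frac{50}{49}$ together. Hence $|\Psi'|<0.1$.

Now $\sum_iY_i=1-(\Psi(a)-\Psi(a'))$ and $E[G]=2$. The second expectation in (1) is therefore at least $1-0.2-0.4>0$. ∎

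Comparing the initial and final potentials gives the first lower bound.

**Theorem 4.4.** *Fix $l$ and $\Lambda$, and let $1\le k\le n$. On a uniformly random input, with probability $1-o(1)$, a comparison-based algorithm of load at most $\Lambda n$ either fails or has*
$$M\ge lN+X/2-O(Nk^{-1/8}).$$

*Proof.* Since $1-f(v)\le v$, the initial potential is at least $-2LNk^{-1/8}$. Each of the at most $\Lambda N$ arrivals changes it by $O(1)$. By Azuma's inequality, it falls by at most $N^{3/4}\le Nk^{-1/8}$ with probability $1-o(1)$.

Consider a successful run, and set aside the smallest and largest key of each bucket. The cell of every other key lies between the two extremes of its bucket. These cells are therefore disjoint, even across buckets, so $\sum2^{-d_x}\le1$ over their keys. Hölder's inequality gives $\sum q^{-d_x}\le N^{3/4}$ over the same keys. Using $f(v)\le1/v$ and $N=kn^l$,
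$$\sum_x\psi_L(d_x)\le2p+k^{1/8}\beta^lN^{3/4}=O(Nk^{-1/8}).$$

Put $S=\sum_x(l-K_x)_+$. As $\psi_i\le\psi_L$ for $i\le L$, the final potential is at most $X-2S+O(Nk^{-1/8})$. Hence $S\le X/2+O(Nk^{-1/8})$. The claim follows from $M=lN+X-S$. ∎

### 4.3 Cost of partitioning

We now assume $k\ge\log^2n$ and bound $X$. First we find $\Omega(p)$ short intervals, each cut by a bucket boundary. Next we show that the keys of one such interval rarely meet during their first $l$ arrivals. Finally we show that a processor collecting one end of an interval also receives many keys from the other end, unless the overhead is already large.

We do not optimize constants. Set
$$\eta=\frac1{2\cdot10^6\,l\Lambda},\qquad h=\lceil140\Lambda/\eta\rceil,\qquad s=3\ln N,$$
$$D_0=\lceil(l-1)\log m\rceil+h,\qquad D=D_0+\lceil\log(m/\eta)\rceil .$$
Dyadic intervals of length $u=2^{-D_0}$ are *coarse*, and those of length $\theta=2^{-D}$ are *fine*. With $\kappa=N\theta$, we have
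$$m\theta/u\le\eta,\qquad up=\Theta(k),\qquad \kappa=\Theta(k),\qquad\kappa\le\eta k,\qquad s=o(\kappa).$$

For a fine interval $Q$, let $Q^-$ and $Q^+$ be its first and last hundredth. By Chernoff bounds, with probability $1-o(1)$ every $Q$ contains at most $2\kappa$ keys and every $Q^-$ contains at least $\kappa/200$.

Below we apply Lemma 4.2 to $O(N^2)$ counts, indexed by all fine intervals and all processors. These bounds hold simultaneously with probability $1-o(1)$, so they apply to intervals selected after the run. We take them, and the Chernoff bounds, to hold from now on.

Call a bucket *large* if it has at least $n/2$ keys and its maximum has rank in $[N/8,7N/8]$. Let $\mathcal B$ be the set of fine intervals $Q$ such that $Q\setminus(Q^-\cup Q^+)$ contains the maximum of a large bucket. Since $2\kappa<n/2$, this bucket is unique. It contains all keys of $Q^-$ and none of $Q^+$. Let $j_Q$ be its destination.

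**Lemma 4.5.** *The probability that the run succeeds with $|\mathcal B|<p/(10\Lambda)$ is at most $1/20+o(1)$.*

*Proof.* Every key with rank in $[N/8,7N/8-m]$ lies in a large bucket or in one with fewer than $n/2$ keys. Buckets of the second kind hold at most $N/2$ keys. So large buckets hold at least $N/4-m-1\ge N/5$ keys, and there are at least $p/(5\Lambda)$ of them.

Condition on the algorithm's random choices and on the relative order of the keys. This fixes the ranks of the bucket maxima, and it leaves the distribution of the order statistics unchanged.

An order statistic with rank in $[N/8,7N/8]$ has a unimodal beta density $g$. Stirling's formula gives $\max g\le2\sqrt N$ for large $N$. By unimodality,
$$\sum_{t\in\mathbb Z}g(z+t\theta)\le1/\theta+2\max g\quad\text{for every } z.$$
Also $\theta\sqrt N=\kappa/\sqrt N\le\eta$, since $N\ge k^2$. The maximum of a given large bucket thus lies in some $Q^-\cup Q^+$ with probability at most $0.02(1+4\eta)\le1/40$. By Markov's inequality, more than half of these maxima do so with probability at most $1/20$. ∎

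An arrival is *early* if it is among the first $l$ arrivals of its key, and *late* otherwise. It is a *meeting* if the processor already holds a key from the same fine interval. After a meeting, all keys of that interval on that processor have depth greater than $D$. Conversely, bit $D+1$ of a key is read only during a meeting in its fine interval.

Let $U$ be the set of keys in the intervals of $\mathcal B$, so that $|U|\le2\kappa p$. Let $F$ count the early meetings of keys in $U$.

**Lemma 4.6.** *Except with probability $1/20+o(1)$, the run fails or*
$$F\le28l\eta\kappa p+2\eta X+O(sp).$$

*Proof.* *Mark* a key when its depth reaches $D_0$, if it has had at most $l-1$ arrivals, including any in progress.

We first count marked keys. Define the excess of an arrival as $(e-a-\log m)_+$ plus the number of bits read in the separation. By Lemma 4.1, its expectation is less than $3+4=7$. Each marked key accounts for at least $h$ units of excess, so at most $7\Lambda N/h$ keys are marked in expectation. Except with probability $1/20$, at most $\eta N$ keys are marked.

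Apply Lemma 4.2, opening each key when it is marked. Its cell is then a coarse interval. Hence a fine interval contains at most $2(\theta/u)\mu_C+s$ marked keys, where $\mu_C$ is the number in the surrounding coarse interval $C$. Since $C$ contains at most $2Nu$ keys, it contains at most $1+4up\le5up$ members of $\mathcal B$. The number $\mu$ of marked keys in $U$ therefore satisfies
$$\mu\le10\eta\kappa p+sp .$$

For the rest of the proof, use a different rule: open each key at the start of its $l$-th arrival. An early meeting of a key $y\in Q\in\mathcal B$ at processor $j$ is of one of three kinds.

1. *The key $y$ is marked.* There are at most $l\mu$ such meetings. They include every meeting among the first $l-1$ arrivals of a key. So in the other two cases $y$ is making its $l$-th arrival, from depth less than $D_0$.

2. *The key $y$ is unmarked, and $j$ holds no previously opened key of $Q$.* Then $j$ holds a key $x\in Q$ with at most $l-1$ arrivals, and $x$ is marked by the end of this meeting. Charge the arrival of $x$ at $j$. It is charged only once, because $j$ now holds the opened key $y$. There are at most $(l-1)\mu$ such meetings.

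3. *The key $y$ is unmarked, and $j$ holds a previously opened key of $Q$.* For each fixed $Q$, apply Lemma 4.2 with $R_t=Q$ when these two conditions hold, and $R_t=\emptyset$ otherwise. Each $\pi_t$ is at most $\theta/u$. At most $\sum_{x\in Q}(K_x+1)$ processors ever hold a key of $Q$, and each has at most $m$ arrivals. So $Q$ has at most $2\eta\sum_{x\in Q}(K_x+1)+s$ such meetings.

Finally, $\sum_{x\in U}(K_x+1)\le2(l+1)\kappa p+X$. Adding the three bounds proves the lemma. ∎

**Lemma 4.7.** *Except with probability $o(1)$, the run fails or*
$$X+2F\ge|\mathcal B|\kappa/1200-O(sp).$$

*Proof.* Call the arrival of a key at its destination its *delivery*. Call a late arrival elsewhere *stray*, and let $W$ count the stray arrivals of keys in $U$. There are at most $|\mathcal B|+p\le2p$ pairs $(j,Q)$ with $Q\in\mathcal B$ and $j$ the destination of a key in $Q$.

For each such pair, all early deliveries but possibly the first are meetings. So at most $F+2p$ keys of $U$ are delivered early. A key delivered late has $(K_x-l)_+$ stray arrivals, and a key delivered early has at most one more. Thus
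$$W\le X+F+2p. \tag{2}$$

Call an arrival *blind* if the key starts it with depth at most $D$. Suppose that the delivery of $x\in U$ is not blind. Then bit $D+1$ of $x$ was read in an earlier meeting in its fine interval $Q$. Early and stray meetings account for at most $2(F+W)$ such keys.

Any other such meeting is the delivery of a different key to some processor $j$, with $x$ as partner. The cell of $x$ then contained $Q$, so $x$ was the only key of $Q$ at $j$. This happens at most once for each pair $(j,Q)$. Hence all but $2(F+W)+2p$ deliveries in $U$ are blind.

For any processor $j$ and fine interval $Q$, let $b^\pm(j,Q)$ count the blind arrivals at $j$ of keys in $Q^\pm$. Apply Lemma 4.2 to both counts, opening each key as it arrives at $j$. In a blind arrival, the cell either contains $Q$ or is disjoint from it. The two counts therefore have the same $\sum_t\pi_t$, and
$$b^+(j,Q)\ge b^-(j,Q)/4-2s. \tag{3}$$

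All keys of $Q^-$ are delivered to $j_Q$, so
$$\sum_{Q\in\mathcal B}b^-(j_Q,Q)\ge|\mathcal B|\kappa/200-2(F+W)-2p .$$
No key of $Q^+$ has destination $j_Q$. Each arrival of such a key at $j_Q$, except possibly the first, is therefore stray or an early meeting. So
$$\sum_{Q\in\mathcal B}b^+(j_Q,Q)\le F+W+p .$$
Summing (3) now gives $\frac32(F+W)\ge|\mathcal B|\kappa/800-O(sp)$. Substituting (2) completes the proof. ∎

The three lemmas yield the second lower bound.

**Theorem 4.8.** *For fixed $l$ and $\Lambda$, there is $c>0$ such that the following holds for large $n$ and $\log^2n\le k\le n$. On a uniformly random input, with probability at least $3/4$, a comparison-based algorithm of load at most $\Lambda n$ either fails or has $X\ge cpk$.*

*Proof.* By Lemmas 4.5–4.7, except with probability $1/10+o(1)$, the run fails or
$$(1+4\eta)X\ge\Big(\frac1{12000\Lambda}-56l\eta\Big)\kappa p-O(sp).$$
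The expression in parentheses is a positive constant, $s=o(\kappa)$, and $\kappa=\Theta(k)$. ∎

## 5 Sorting with Few Splitter Copies

We now match Theorem 4.8 up to logarithmic factors. The first $l-1$ exchanges need not divide the keys into disjoint ranges. It is enough to bring together keys that are roughly close, and keys that have already moved can supply the necessary estimates.

Suppose that $p-1$ preliminary splitters have been chosen and sorted, but not broadcast. The *index* $b(x)\in\{0,\dots,p-1\}$ of a key is the number of these splitters that are at most $x$.

A *list* is a set of at most $n$ keys held by one processor. It has a *window*, a known integer interval that contains the indices of its keys. The *width* of a list is the number of integers in its window. A *layout* divides all keys into lists, with $O(1)$ lists per processor. Its *span* is the sum of the widths. The input is a layout of span $p^2$.

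### 5.1 One stage

Let $H=\lfloor\log n\rfloor+1$. Number the keys of each list $x_1<x_2<\cdots$. Key $x_i$ has *level* $t$ if $i$ is an odd multiple of $2^t$. Its *guides* are then $x_{i-2^t}$ and $x_{i+2^t}$, which have higher levels. A guide beyond either end of the list is a sentinel, whose index is known and equal to the corresponding end of the window.

Every key will receive an *estimate*, an interval in $[0,p-1]$ that contains its index. By the *length* of an interval we mean its maximum minus its minimum. We process the levels in decreasing order, in all lists together, as follows.

1. For each key $x$ of the current level, take the interval from the lower end of its left guide's estimate to the upper end of its right guide's estimate. It contains $b(x)$. Let $\rho(x)$ be its length.
2. Let $w$ be the least power of two with $w\ge\max(\rho(x),H)$. Enclose the interval in a *frame* $[cw,(c+2)w)$, where $c$ is an integer and $0\le c<p/w$.
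3. Group the keys of this level that have the same frame into new lists of $n$ keys, with at most one incomplete list per frame. The frame, restricted to $[0,p-1]$, is their window. Assign the new lists to processors cyclically, continuing across levels, and move the keys.
4. Send each new list at most $16H$ evenly spaced splitters, which cut its window into pieces of length at most $2w/(16H)$. The piece containing $b(x)$ is the estimate of $x$.

**Lemma 5.1.** *Let $k\ge\log^2n$. A stage turns a layout of span $\sigma$ into one of span at most*
$$8H\sigma/n+O(p\log^2n).$$
*It uses at most one move per key and $O(p\log n)$ further moves, and adds $O(n)$ to the load.*

*Proof.* We have $2w\le4(\rho(x)+H)$, so the estimate of $x$ has length at most $(\rho(x)+H)/(4H)$. Put $B=\sum_x\rho(x)$.

The value $\rho(x)$ is at most the difference between the indices of its guides, plus the lengths of their estimates. Within one level of one list, the differences telescope to at most the width. Each key guides at most two keys of a given level. So one level contributes at most $\sigma+(B+HN)/(2H)$ to $B$. Summing over the $H$ levels gives
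$$B\le2H\sigma+HN.$$
The complete lists therefore have total width at most $4(B+HN)/n\le8H\sigma/n+8Hp$.

There are $O(\log n)$ possible values of $w$, all in $[H,2p]$, and $\lceil p/w\rceil$ frames for each. Over all levels, the incomplete lists thus have total width $O(p\log^2n)$. Their number is at most $2p+O(\log^2n)=O(p)$. There are at most $p$ complete lists, so each processor receives $O(1)$ lists. The bounds on moves and load follow. ∎

### 5.2 The algorithm with $l$ exchanges

1. **Preliminary splitters.** Sample each key with probability $C\log n/n$, for a large constant $C$. Sort the sample by Goodrich's algorithm, and select $p-1$ evenly spaced splitters.
2. **Stages.** Run $l-1$ stages. Let $\sigma$ be the resulting span.
3. **Indices.** Send every list of width at most $n/\log n$ the splitters inside its window. Dissolve the other lists, and sort their keys together with the splitters by Goodrich's algorithm. Send each such key $x$ to processor $b(x)$, and treat the keys gathered there as a list of width 1. All indices are now known.
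4. **Exact splitters.** For each rank $n,2n,\dots,(p-1)n$, the index $b$ of the key with that rank is now known. Start with all keys of index $b$ as candidates. Choose a random candidate and send it to every list whose window contains $b$. The local counts give its global rank. Discard the candidates that this rules out, and repeat until the desired key is chosen.
5. **Data exchange.** Send every key to its destination.

**Theorem 5.2.** *For fixed $l$, there is $\Lambda_0$ such that the following holds for $\log^2n\le k\le n$ in the model of Section 2. On every input, with probability $1-O(1/N)$, the algorithm produces an exact splitting with load at most $\Lambda_0n$ and $X=O(pk\log^ln)$.*

*Proof.* By Chernoff bounds, with probability $1-O(1/N)$ the sample has at most $1.1Cp\log n$ keys, and any $2n$ consecutive keys include at least $1.5C\log n$ of them. Then no index is shared by more than $2n$ keys. Step 1 uses $O(p\log n)$ moves. By Lemma 5.1,
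$$\sigma=O\big(p^2(\log n/n)^{l-1}+p\log^2n\big)=O(pk\log^{l-1}n).$$

The dissolved lists contain at most $\sigma\log n$ keys. So Step 3 uses $O(\sigma\log n+p)$ moves and adds $O(n)$ to the load.

Each search in Step 4 is quickselect on at most $2n$ keys. A round removes at least a quarter of the candidates with probability at least $1/2$. All searches therefore end within $O(\log n)$ rounds with probability $1-O(1/N)$. At most two searches concern any one index, so a list of width $v$ receives $O(v\log n)=O(n)$ keys. The step uses $O((\sigma+p)\log n)$ moves and determines the destination of every key.

Apart from at most one move per key in each stage and in Step 5, the algorithm thus makes $O((\sigma+p)\log n)$ moves. This bounds $X$. ∎

## 6 Communication Costs

Table 2 compares the bounds. The earlier algorithms also account for all control information, which Theorem 5.2 treats as free.

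| Algorithm | Moves per key | Overhead $X/p$ |
|---|---|---|
| AMS-sort, $l$ stages [2] | $l$, plus overhead | $O(r(\log r+1/\epsilon))$ |
| HSS, $l$ stages [10] | $l$, plus overhead | $O(r\log\frac{\log r}\epsilon)$ |
| $l$ stages of [14], constant $\epsilon$ | $l$, plus overhead | $O(r)$ |
| Section 5, exact splitting | $l$, plus overhead | $O(k\log^ln)$ |
| Lower bound, load $O(n)$ | $l-O(k^{-1/8})$ on average | $\Omega(k)$ |

*Table 2: Key transmissions for fixed $l$, with $r=p^{1/l}$ and $\log^2n\le k=p/n^{l-1}\le n$.*

### 6.1 Total volume

When $k$ exceeds a large constant times $n^{8/9}$, the overhead in Theorem 4.8 dominates the error term in Theorem 4.4. Together with $M\le lN+X$ and Theorem 5.2, this determines the second-order term of the volume up to logarithmic factors.

**Corollary 6.1.** *Fix $l$ and $\Lambda\ge\Lambda_0$, and let $C'n^{8/9}\le k\le n$ for a sufficiently large constant $C'$. Let $V$ be the least volume within which a comparison-based algorithm of load at most $\Lambda n$ succeeds with probability at least $1/2$ on every input. Then*
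$$l\cdot n+\Omega(k)\ \le\ V/p\ \le\ l\cdot n+O(k\log^ln).$$

### 6.2 BSP cost

In the BSP model [13], a superstep costs the largest number of words that any processor sends or receives. The communication cost is the sum over all supersteps. A key occupies one word, and control information is now charged as well.

Fix $\epsilon>0$. Let $T(n,p)$ be the least cost within which a comparison-based BSP algorithm produces an $\epsilon$-balanced splitting, with probability at least $1/2$ on every input. Memory and the number of supersteps are unrestricted.

**Theorem 6.2.** *If $p=n^{\alpha+o(1)}$ for a fixed non-integer $\alpha>0$, then*
$$T(n,p)=(\lceil\alpha\rceil+o(1))\,n,$$
*and HSS with $\lceil\alpha\rceil$ stages attains this cost. If $p=n^l$ for a fixed positive integer $l$, then $T(n,p)\ge(l+c_l)n$ for some $c_l>0$ and all large $n$.*

*Proof.* In the first case take $l=\lceil\alpha\rceil$, so that $n^{\Omega(1)}\le k\le n^{1-\Omega(1)}$. In the second case $k=n$.

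For the lower bounds we may assume $T\le(l+1)n$. A run of cost at most $T$ has load at most $(l+2)n$ and volume at most $pT$. Stop any run before it exceeds this load, and take $\Lambda=l+2$. On a random input, the algorithm still succeeds with $M\le pT$ with probability at least $1/2$. Some such run satisfies the conclusions of both Theorem 4.4 and Theorem 4.8. Hence
$$T\ge l\cdot n+ck/2-O(nk^{-1/8}),$$
which gives both lower bounds. The upper bound is Lemma A.1. ∎

## 7 Conclusion

The two terms in the cost of multi-stage HSS behave differently. For comparison-based sorting with fixed non-integer $\log p/\log n$, the data-exchange term is optimal with its constant. When only keys are counted and the load is $O(n)$, the partitioning term can be reduced from $p^{1/l}$ to $p/n^{l-1}$ up to logarithmic factors, and no further.

We have not determined the second-order term when control words are charged or when the number of supersteps is constant. The factor $\log^ln$ between our overhead bounds also remains open.

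## A Multi-Stage HSS: Analysis

The bound in [10] is stated up to constant factors. We verify here that its leading constant is $l$. The algorithm is that of [10], with one histogramming round per stage and data delivery by prefix sums as in [2].

**Lemma A.1.** *Fix $l$, let $r=\lceil p^{1/l}\rceil$, and suppose that $\delta=\sqrt{r\log n/n}=o(1)$. With probability $1-O(1/N)$, $l$-stage HSS produces an $O(\delta)$-balanced splitting at BSP communication cost $l\cdot n+O(\delta n)$.*

*Proof.* In each stage, a group of $g\ge2$ processors holding $N'$ keys is divided into $\min(r,g)$ subgroups whose sizes differ by at most one. Each has at least $g/(2r)$ processors. After $l$ stages, all groups are single processors.

Sample each key with probability $C\delta n/N'$, for a large constant $C$. The keys within $\delta N'/(4r)$ ranks of an ideal splitter then contain $\Omega(C\log n)$ samples in expectation. With probability $1-O(1/N)$, every such range in every stage is hit, and every sample has size $O(\delta n)$. One histogram then identifies splitters that give each subgroup its share up to a factor $1\pm\delta$. By induction $N'\ge(1-\delta)^lgn\ge n$, so the sampling probability is less than 1.

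Prefix sums of the local counts assign the keys of each subgroup evenly to its processors. Each exchange therefore costs at most $(1+\delta)^ln+1$.

Gathering a sample costs $O(\delta n)$. The broadcasts, reductions and prefix sums act on vectors of length $O(\delta n)$, and $r\le\delta n$. To perform one, divide the group into teams of between $r$ and $2r$ processors, or a single team if $g<r$. Split the vector entries among the members of each team, and combine the teams along an $r$-ary tree of depth at most $l$. Each level costs $O(\delta n)$. Summing over the $l$ stages proves the lemma. ∎
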